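# Convex Censoring Leaves Complete Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples stay complete when coordinates of $d$-dimensional data are missing not at random. Suppose that coordinate $i$ is seen exactly when the sample lies in a convex set $K_i$, as in linear thresholding, and that any $k=\beta d$ coordinates are seen together with probability at least $\alpha$. We treat two classes of distributions.

(i) **[Log-concave data]** If $k\ge5\ln(1/\alpha)$, a sample is complete with probability at least $\alpha^{5/\beta}$. The probability is positive as soon as $\alpha>(1-1/e)^k$, and this threshold is best possible for every $k$. The main tool is a new inequality, $\mathcal D(\bigcap_iK_i)\ge\prod_i(1-e\,\mathcal D(K_i^c))_+$, valid for every log-concave distribution $\mathcal D$ and all convex sets.

(ii) **[Gaussian data]** As $d\to\infty$, the probability is at least $\alpha^{\lceil1/\beta\rceil}-o(1)$. When $1/\beta$ is an integer, independent censoring is therefore asymptotically the worst case.

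Consequently, for fixed $\alpha,\beta$ and large $d$, a Gaussian with unknown mean and covariance can be learned in polynomial time from $\tilde O(d^2/\varepsilon^2)$ censored samples, whatever its condition number. Any guarantee free of the condition number needs $\alpha^{-\Omega(1/\beta)}$ samples.

## 1 INTRODUCTION

The simplest way to treat a record with missing entries is to discard it. When missingness depends on the hidden values, the remaining records are biased, but the bias has a familiar form: they follow a truncated distribution. Truncated Gaussians can be learned efficiently whenever a constant fraction of the samples survives [DGTZ18]. The usual objection is that in high dimensions almost no record is complete.

With this objection in mind, Bhattacharyya, Daskalakis, Gouleakis and Wang [BDGW25] made assumptions about small sets of coordinates only. In their linear thresholding model, coordinate $i$ of a sample $\mathbf y$ is seen when $\mathbf v_i^\top\mathbf y\le b_i$. They assume that any $\beta d$ coordinates are seen together with probability at least $\alpha$. Under a further anchoring assumption, and with the covariance known, they estimate the mean efficiently.

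This paper asks what their first assumption says about the sample as a whole:

> *If every small set of coordinates is often seen, can complete samples still be rare?*

For general mechanisms they can, since one may hide a different coordinate in each of $d$ equally likely regions. We show that convexity rules this out. The answer advances earlier work in two directions.

- **Estimation under censoring.** For fixed $\alpha,\beta$ and large $d$, the assumption of [BDGW25] implies that of [DGTZ18]. In this regime one needs no anchoring, no knowledge of the covariance and no bound on its condition number.
- **Intersections of convex sets.** Gaussian correlation inequalities [Roy14, NT25, Cou26] bound the measure of an intersection by a product, for symmetric or centered sets. We prove a product bound for all log-concave measures and all sufficiently large convex sets. It yields a quantitative Helly theorem in which the ambient dimension does not appear.

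### 1.1 OUR CONTRIBUTIONS

A missingness model $\mathbb S:\mathbb R^d\to2^{[d]}$ lists the coordinates that are seen. Call it *convex* if $\mathbb S(\mathbf y)=\{i:\mathbf y\in K_i\}$ for convex sets $K_1,\dots,K_d$. Linear thresholding is convex. So is self-censoring, where $y_i$ is seen when $y_i\in S_i$, if every $S_i$ is an interval.

Write $K_A=\bigcap_{i\in A}K_i$. If the data have distribution $\mathcal D$, the probability of a complete sample is $p_{\rm all}=\mathcal D(K_{[d]})$.

**Assumption 1.1** ([BDGW25]). For some $\alpha\in(0,1)$ and some integer $k=\beta d\in[d]$, every $A\subseteq[d]$ with $|A|\le k$ satisfies $\mathcal D(K_A)\ge\alpha$.

Theorems 1.2–1.4 hold for $d$ convex sets in $\mathbb R^n$, for any $n$.

#### 1.1.1 COMPLETE SAMPLES UNDER CONVEX MISSINGNESS

**Theorem 1.2.** *Let $\mathcal D$ be log-concave, let the $K_i$ be convex, and let Assumption 1.1 hold with $\alpha>(1-1/e)^k$. Then*
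$$p_{\rm all}\ \ge\ \alpha\,\bigl(1-e(1-\alpha^{1/k})\bigr)^d\ >\ 0 .$$
*In particular, if $k\ge5\ln(1/\alpha)$ then $p_{\rm all}\ge\alpha^{5/\beta}$.*

Independent censoring gives exactly $\alpha^{1/\beta}$, so the exponent has the right order. For every $k$ and every $\alpha<(1-1/e)^k$, one can have $p_{\rm all}=0$. The theorem rests on the following inequality.

**Theorem 1.3.** *For every log-concave distribution $\mathcal D$ and all convex sets $K_1,\dots,K_d$,*
$$\mathcal D(K_1\cap\dots\cap K_d)\ \ge\ \prod_{i=1}^d\bigl(1-e\,\mathcal D(K_i^c)\bigr)_+ .$$
*The constant $e$ cannot be lowered.*

The bound has the shape of the Lovász local lemma [EL75], but it places no restriction on the dependence among the events.

#### 1.1.2 THE SHARP FRACTION FOR GAUSSIAN DATA

**Theorem 1.4.** *Fix $\alpha\in(0,1)$ and an integer $m\ge1$. Let $\mathcal D$ be Gaussian, let the $K_i$ be convex, and let Assumption 1.1 hold with $\beta\ge1/m$. Then*
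$$p_{\rm all}\ \ge\ \alpha^m-o(1)\qquad(d\to\infty),$$
*where the error term depends only on $\alpha$, $m$ and $d$.*

So for integer $1/\beta$, the least possible fraction of complete samples tends to $\alpha^{1/\beta}$. No choice of covariance and thresholds is asymptotically worse than independence.

#### 1.1.3 DISTRIBUTION LEARNING WITHOUT A CONDITION NUMBER

An estimator *$\varepsilon$-learns* $\mathcal N(\mu^*,\Sigma^*)$, where $\Sigma^*\succ0$ and $0<\varepsilon<1$, if with probability at least $0.98$
$$\|\Sigma^{*-1/2}(\hat\mu-\mu^*)\|_2\le\varepsilon\quad\text{and}\quad\|I-\Sigma^{*-1/2}\hat\Sigma\,\Sigma^{*-1/2}\|_F\le\varepsilon .$$

**Corollary 1.5.** *Suppose $\mathcal N(\mu^*,\Sigma^*)$ is censored by a convex model satisfying Assumption 1.1 with $k\ge5\ln(1/\alpha)$.*

1. *For constant $\alpha,\beta$, given membership oracles for the $K_i$, it can be $\varepsilon$-learned in polynomial time from $\tilde O(d^2/\varepsilon^2)$ samples.*
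2. *For general $\alpha,\beta$, and ignoring running time, $\alpha^{-O(1/\beta)}\,\tilde O(d^2/\varepsilon^2)$ samples suffice. This holds for a known convex model, and also for linear thresholding with unknown $\mathbf v_i,b_i$.*

Up to logarithms, the first bound is what uncensored data require. The next theorem shows that the exponential dependence on $1/\beta$ and the condition $k=\Omega(\log(1/\alpha))$ are both necessary.

**Theorem 1.6.** *Consider self-censoring by half-lines, with $S_i=\mathbb R$ allowed. Suppose an estimator is given the model, $\Sigma^*$ and $N$ samples. Suppose that on every instance satisfying Assumption 1.1 with parameters $(d,k,\alpha)$, it achieves $\|\Sigma^{*-1/2}(\hat\mu-\mu^*)\|_2\le\varepsilon$ with probability at least $2/3$.*

1. *Then $N\ge\alpha^{-(d-1)/k}/(21\varepsilon^2)$.*
2. *If $\alpha<2^{-k}$, $\varepsilon\le1/3$, and $d$ is large enough in terms of $k$ and $\alpha$, then no finite $N$ suffices.*

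### 1.2 OUR TECHNIQUES

**Log-concave data.** We repeatedly condition on seeing the coordinate that is currently most often missing. Within $k$ steps, every coordinate has conditional probability at most $\ln(1/\alpha)/k$ of being missing. A union bound is useless here, because these probabilities may add up to $\ln(1/\alpha)/\beta$. The Gaussian correlation inequality does not apply either, because the conditioned law is no longer Gaussian. That law is still log-concave, which is why we need Theorem 1.3.

We prove Theorem 1.3 in two steps. First, we dominate the indicator of $K_i^c$ by a convex function whose mean is at most about $e\,\mathcal D(K_i^c)$. Second, we show that Markov's inequality for several convex functions holds in product form.

**Gaussian data.** We split the coordinates at random into $m$ blocks and add the greedily chosen coordinates to each block. The $m$ resulting convex sets have measure at least $\alpha-o(1)$, and their barycenters nearly coincide. This is enough to apply a correlation inequality for centered measures.

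### 1.3 RELATED WORK

**Learning from truncated or censored samples.** Corollary 1.5 uses the estimators of [DGTZ18, KTZ19] unchanged. Our contribution is that their hypothesis holds. The linear thresholding guarantee of [BDGW25] is polynomial in $1/\beta$ and the condition number, so ours does not subsume it when $\beta$ is small. That paper also proves a lower bound in terms of the least eigenvalue, using two coordinates that are rarely seen together. In Theorem 1.6, by contrast, $\alpha$ stays fixed. Recent work on unknown, arbitrary mechanisms shows that partial missingness can be exponentially harder than the all-or-nothing kind [CKK26].

**Correlation inequalities.** Royen [Roy14] proved that symmetric convex sets are positively correlated under a centered Gaussian, extending the slab case of Khatri and Šidák. Applied to the sets $K_i\cap-K_i$, this gives Theorem 1.3 for Gaussians with $2$ in place of $e$. Under Assumption 1.1, a direct application yields only $p_{\rm all}\ge(2\alpha-1)_+^d$. Nakamura and Tsuji [NT25] replaced symmetry by a common barycenter. We use Courtade's entropic form of their result [Cou26], and only for Theorem 1.4.

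**Helly-type theorems.** Quantitative Helly theorems [BKP82, Nas16] consider subfamilies of size at least $2n$ in $\mathbb R^n$, so they say nothing about $d$ sets in $\mathbb R^d$. The no-dimension theorem of [ABMT20] finds a point near all the sets, rather than measure in their intersection. That the intersection in Theorem 1.2 is *nonempty* follows from Grünbaum's inequality [Grü60] and the classical center-of-gravity method of Levin and Newman. The lower bound on its measure is the new part.

**Convex majorants.** For one halfspace, Lemma 3.1 is essentially Kemperman's tail comparison (see [Pin98]). The functions $g_\lambda$ in its proof are the scaled CVaR approximations used for joint chance constraints [CSST10]. The form of the bound in Lemma 3.2 was suggested by a rate–distortion computation of Gallager [Gal76].

## 2 NOTATIONS AND PRELIMINARIES

A distribution is *log-concave* if it has a log-concave density on some affine subspace. In the proofs of Theorems 1.2–1.4 we restrict to that subspace and call it $\mathbb R^n$. Convex sets then have null boundary, so we take them to be closed. We write $\gamma$ for the standard Gaussian measure and $\mathrm{KL}$ for relative entropy. The *barycenter* of a set $Q$ is the mean of $\gamma$ conditioned on $Q$.

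**Fact 2.1** ([Pré73]). Let $\mathcal D$ be log-concave. Then $\mathcal D((1-t)A+tB)\ge\mathcal D(A)^{1-t}\mathcal D(B)^t$ for convex $A,B$ and $0<t<1$. Conditioning on a convex set of positive measure preserves log-concavity.

**Fact 2.2** (Grünbaum's inequality [Grü60, LV07]). If $\mathbf y$ is log-concave and $\ell$ is affine, then $\Pr[\ell(\mathbf y)\ge\mathbb E\,\ell(\mathbf y)]\ge1/e$.

**Fact 2.3** ([Cou26, Theorem 1]). Let $\nu_1,\dots,\nu_m$ be probability measures on $\mathbb R^n$ with mean zero. There is a probability measure $\omega$ with $\int\varphi\,d\omega\le\int\varphi\,d\nu_j$ for every $j$ and every convex $\varphi:\mathbb R^n\to\mathbb R$, and with $\mathrm{KL}(\omega\|\gamma)\le\sum_j\mathrm{KL}(\nu_j\|\gamma)$.

The *greedy sequence* is defined by $T_0=\emptyset$ and $T_{t+1}=T_t\cup\{i\}$, where $i\in[d]$ minimizes $\mathcal D(K_{T_t}\cap K_i)$. Here $K_\emptyset=\mathbb R^n$, and $|T_t|\le t$.

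## 3 COMPLETE SAMPLES UNDER CONVEX MISSINGNESS

In both lemmas, $\mathcal D$ has a log-concave density on $\mathbb R^n$, and expectations are over $\mathbf y\sim\mathcal D$. They are proved in Appendix A. The first says that Markov's inequality, applied to the right convex function, loses only a factor $e$.

**Lemma 3.1** (Convex majorant). *Let $P$ be an intersection of finitely many closed halfspaces, and let $\tau>0$. There is a convex $g:\mathbb R^n\to[0,\infty)$ such that $\{g\le1\}=P$ up to a $\mathcal D$-null set and $\mathbb E\,g\le e\,\mathcal D(P^c)+\tau$.*

The second says that Markov bounds for convex functions multiply.

**Lemma 3.2** (Product Markov inequality). *Let $g_1,\dots,g_d:\mathbb R^n\to[0,\infty)$ be convex, with $\mathbb E\,g_i\le x_i$ for some $x_i\in(0,1)$. Then*
$$\Pr[g_i(\mathbf y)\le1\text{ for all }i]\ \ge\ \prod_i(1-x_i).$$

**Proof of Theorem 1.3.** Let $p_i=\mathcal D(K_i^c)$. We may assume that every $p_i<1/e$. Write $K_i$ as a decreasing intersection of polyhedra $P_{i,N}$, $N\ge1$, so that $\mathcal D(P_{i,N}^c)\le p_i$. For small $\tau>0$, the two lemmas with $x_i=ep_i+\tau$ give
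$$\mathcal D\Bigl(\bigcap_iP_{i,N}\Bigr)\ge\prod_i(1-ep_i-\tau).$$
Let $N\to\infty$ and $\tau\to0$. Example 2 below shows that $e$ is optimal. ∎

**Proof of Theorem 1.2.** Consider the $k$ ratios $\mathcal D(K_{T_{t+1}})/\mathcal D(K_{T_t})$, $0\le t<k$. Their product is $\mathcal D(K_{T_k})\ge\alpha$, so one of them is at least $\alpha^{1/k}$. Let $T=T_t$ for that $t$, and let $\mathcal D'$ be $\mathcal D$ conditioned on $K_T$.

The distribution $\mathcal D'$ is log-concave. By the greedy choice, $\mathcal D'(K_i)\ge\alpha^{1/k}$ for every $i$. Theorem 1.3 gives
$$p_{\rm all}=\mathcal D(K_T)\,\mathcal D'(K_{[d]})\ge\alpha\bigl(1-e(1-\alpha^{1/k})\bigr)^d .$$

Now suppose $u=\ln(1/\alpha)/k\le1/5$. Then $1-\alpha^{1/k}\le u<1/e$. Also $1-eu\ge e^{-4u}$, since this holds at $u=0$ and $u=1/5$ and the right side is convex. Hence $p_{\rm all}\ge\alpha^{1+4/\beta}\ge\alpha^{5/\beta}$. ∎

*Remark.* Theorem 1.2 also covers logistic and probit selection. Suppose that, given $\mathbf y$, the coordinates are seen independently with probabilities $h_i(\mathbf y)$, where each $h_i$ is log-concave. Append independent standard exponentials $E_i$ to $\mathbf y$. The joint law is log-concave, and we may take $K_i=\{E_i\ge-\ln h_i(\mathbf y)\}$.

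Three self-censoring models show the limits of these results.

**Example 1** (The exponent). Take $\mathcal N(0,I_d)$ and $S_i=(-\infty,b]$, where $\Phi(b)=\alpha^{1/k}$ and $\Phi$ is the normal distribution function. Assumption 1.1 holds, and $p_{\rm all}=\alpha^{1/\beta}$.

**Example 2** (The threshold and the constant $e$). Let $\mathbf y$ be uniform on $\Delta=\{\mathbf y\ge0:\sum_iy_i=d\}$, and let $S_i=(-\infty,b]$ with $b\ge1$. As $d\to\infty$, any $k$ coordinates converge in law to independent standard exponentials. So they are seen together with probability tending to $(1-e^{-b})^k$. Complete samples lie in $b\mathbf 1-(b-1)\Delta$, whence $p_{\rm all}\le(b-1)^{d-1}$.

At $b=1$ we get $p_{\rm all}=0$. Thus neither $(1-1/e)^k$ in Theorem 1.2 nor $e$ in Theorem 1.3 can be lowered. For $b>1$, our lower bound has limiting base $1-e^{1-b}$, which matches $b-1$ to first order as $b\downarrow1$.

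**Example 3** (Convexity). Partition $\mathbb R$ into intervals $J_1,\dots,J_d$ of equal Gaussian mass, and let $S_i=\mathbb R\setminus J_i$. Let $y_i=\sqrt{1-\eta^2}\,w_0+\eta w_i$, with $w_0,\dots,w_d$ independent standard normals. By a union bound, Assumption 1.1 holds with $\alpha=1-\beta$. Yet $p_{\rm all}\to0$ as $\eta\to0$.

## 4 THE SHARP FRACTION FOR GAUSSIAN DATA

After an affine change of variables, $\mathcal D=\gamma$. We use two lemmas, proved in Appendix B.

**Lemma 4.1** (Nearly equal barycenters). *Let $Q_1,\dots,Q_m$ be closed convex sets with $\gamma(Q_j)\ge a>0$ and barycenters $\mathbf c_j$. Let $0<\delta\le1$, and suppose $\|\mathbf c_j-\mathbf c_1\|<\delta a/4$ for all $j$. Then*
$$\gamma\Bigl(\bigcap_jQ_j\Bigr)\ge e^{-m\delta^2/4}\prod_j\gamma(Q_j).$$

**Lemma 4.2** (Random blocks). *Let $T\subseteq[d]$ satisfy $\gamma(K_T\setminus K_i)\le q$ for all $i$. Let $B\subseteq[d]$ contain each index independently at random, and put*
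$$F(B)=\int_{K_{T\cup B}}(1,\mathbf y)\,d\gamma(\mathbf y)\in\mathbb R^{1+n}.$$
*Then $\mathbb E\|F(B)-\mathbb EF(B)\|^2\le3\sqrt q$.*

**Proof of Theorem 1.4.** Since $k\ge d/m$, we may take $k$ large in terms of $\alpha$ and $m$.

*The shared coordinates.* Along the greedy sequence, let
$$q_t=\gamma(K_{T_t})-\gamma(K_{T_{t+1}})=\max_i\gamma(K_{T_t}\setminus K_i).$$
We have $\sum_tq_t\le1$, while $\sum_{k^{2/3}\le t\le k}1/t\ge(\ln k)/4$. So some $t\in[k^{2/3},k]$ satisfies $q_t\le q:=4/(t\ln k)$. Put $T=T_t$.

*The blocks.* Assign each index independently and uniformly to one of $B_1,\dots,B_m$. Each $|B_j|$ has mean and variance at most $k$, so $|B_j|>k+t$ has probability at most $k^{-1/3}$. The vectors $F(B_j)$ have a common mean. By Lemma 4.2, each is farther than $q^{1/8}$ from it with probability at most $3q^{1/4}$. For large $k$ we can therefore fix a partition with
$$|B_j|\le k+t\quad\text{and}\quad\|F(B_j)-F(B_1)\|\le2q^{1/8}\qquad\text{for all }j.$$
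Let $Q_j=K_{T\cup B_j}$ and $a_j=\gamma(Q_j)$. Note that $\bigcap_jQ_j=K_{[d]}$.

*Their measures.* Deleting at most $2t$ indices outside $T$ reduces $T\cup B_j$ to size at most $k$. Each deletion increases the measure of the intersection by at most $q$. Hence
$$a_j\ge\alpha-2tq=\alpha-8/\ln k\ge\alpha/2 .$$

*Their barycenters.* We have $F(B_j)=a_j(1,\mathbf c_j)$, and $\|a_1\mathbf c_1\|\le1$ by Cauchy–Schwarz. The identity
$$a_j(\mathbf c_j-\mathbf c_1)=(a_j\mathbf c_j-a_1\mathbf c_1)+(a_1-a_j)\mathbf c_1$$
then gives $\|\mathbf c_j-\mathbf c_1\|\le12q^{1/8}/\alpha^2$.

Apply Lemma 4.1 with $a=\alpha/2$ and $\delta=100q^{1/8}/\alpha^3$. Since $q\le4/(k^{2/3}\ln k)$, we have $\delta\to0$, and
$$p_{\rm all}\ge e^{-m\delta^2/4}(\alpha-8/\ln k)^m=\alpha^m-o(1).\qquad∎$$

## 5 DISTRIBUTION LEARNING WITHOUT A CONDITION NUMBER

We use the following known guarantees.

**Theorem 5.1.** *Suppose samples from $\mathcal N(\mu^*,\Sigma^*)$ are truncated to a set of mass at least $a$. Both error bounds of Section 1.1.3 can be met with probability $0.99$:*

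1. *([DGTZ18, Theorem 1]) in polynomial time from $\tilde O(d^2/\varepsilon^2)$ samples, if $a$ is constant and a membership oracle for the set is given;*
2. *([KTZ19, Theorem 1]) from $\mathrm{poly}(1/a)\,\tilde O(d^2/\varepsilon^2+V/\varepsilon)$ samples, if the set belongs to a known class of VC dimension $V$.*

**Proof of Corollary 1.5.** Keep only the complete samples. They are independent draws from the Gaussian truncated to $K_{[d]}$, which has mass at least $a=\alpha^{5/\beta}$ by Theorem 1.2. With probability $0.99$, $O(N/a)$ censored samples include $N$ complete ones.

Now apply Theorem 5.1. For a known model the class consists of one set. For unknown linear thresholds it consists of intersections of $d$ halfspaces in $\mathbb R^d$, so $V=O(d^2\log d)$ [BEHW89]. ∎

For Theorem 1.6, we place the unknown parameter in a direction of tiny variance that involves every coordinate. A single missing coordinate then hides the parameter, so only complete samples are informative. Appendix C gives the details.

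## 6 DISCUSSION AND FUTURE WORK

Under convex missingness, frequent visibility of small sets of coordinates forces complete samples. For log-concave data we have determined the threshold exactly, and the exponent up to a constant factor.

Two gaps remain for Gaussians. First, when $1/\beta$ is not an integer, we locate the worst-case fraction only between $\alpha^{\lceil1/\beta\rceil}$ and $\alpha^{1/\beta}$. Second, the value of $\alpha$ above which learning without a condition number is possible in every dimension lies between $2^{-k}$ and $(1-1/e)^k$. We expect the answers to be $\alpha^{1/\beta}$ and $2^{-k}$, but have not proved either.

## REFERENCES

- [ABMT20] K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.
- [BDGW25] A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.
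- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- [BKP82] I. Bárány, M. Katchalski, J. Pach. Quantitative Helly-type theorems. *Proc. AMS*, 1982.
- [CKK26] C. Caramanis, A. Kalavasis, A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.
- [Cou26] T. Courtade. Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273.
- [CSST10] W. Chen, M. Sim, J. Sun, C.-P. Teo. From CVaR to uncertainty set: implications in joint chance-constrained optimization. *Oper. Res.*, 2010.
- [DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
- [EL75] P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. *Infinite and Finite Sets*, 1975.
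- [Gal76] R. Gallager. Basic limits on protocol information in data communication networks. *IEEE Trans. Inf. Theory*, 1976.
- [Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- [KTZ19] V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- [Nas16] M. Naszódi. Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete Comput. Geom.*, 2016.
- [NT25] S. Nakamura, H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.
- [Pin98] I. Pinelis. Optimal tail comparison based on comparison of moments. *High Dimensional Probability*, 1998.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
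- [Roy14] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

## A DEFERRED PROOFS FROM SECTION 3

**Proof of Lemma 3.1.** Write $P=\{\ell_1\le0,\dots,\ell_N\le0\}$, where the $\ell_j$ are nonconstant affine functions defining distinct halfspaces. Discard every $j$ with $\Pr[\ell_j>0]=0$, which changes $P$ by a null set. If no index remains, take $g=0$. Otherwise, for $\lambda\in(0,\infty)^N$ let
$$g_\lambda=\max\{0,\ 1+\lambda_1\ell_1,\ \dots,\ 1+\lambda_N\ell_N\}.$$
This function is convex and nonnegative, and $\{g_\lambda\le1\}=P$.

Let $C_j=C_j(\lambda)$ be the set on which $1+\lambda_j\ell_j$ strictly exceeds all other terms of the maximum, including $0$. These cells are convex and disjoint. The $N+1$ terms are distinct affine functions, so ties occur only on a null set. Moreover, $g_\lambda(\mathbf y)$ is $|\ell_j(\mathbf y)|$-Lipschitz in $\lambda_j$. By dominated convergence,
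$$\frac{\partial}{\partial\lambda_j}\mathbb E\,g_\lambda=\mathbb E[\ell_j\mathbf 1_{C_j}].$$

For $\delta\ge0$, put $\Psi_\delta(\lambda)=\mathbb E\,g_\lambda+\delta\sum_j1/\lambda_j$. We have $\mathbb E\,g_\lambda\ge\lambda_j\,\mathbb E(\ell_j)_+$ and $\mathbb E(\ell_j)_+>0$. So for $\delta>0$, the continuous function $\Psi_\delta$ tends to infinity when any $\lambda_j$ tends to $0$ or $\infty$. It therefore has a minimizer $\lambda$, at which
$$\mathbb E[\ell_j\mathbf 1_{C_j}]=\delta/\lambda_j^2>0\qquad\text{for all }j.\tag{1}$$

By (1), $C_j$ has positive measure, and $\ell_j$ has positive mean under $\mathcal D$ conditioned on $C_j$. This conditional law is log-concave. Fact 2.2 gives
$$\mathcal D(C_j)\le e\,\mathcal D(C_j\cap\{\ell_j>0\})\le e\,\mathcal D(C_j\setminus P).$$
Summing over the disjoint cells and using (1) again,
$$\mathbb E\,g_\lambda=\sum_j\bigl(\mathcal D(C_j)+\lambda_j\mathbb E[\ell_j\mathbf 1_{C_j}]\bigr)\le e\,\mathcal D(P^c)+\delta\sum_j\frac1{\lambda_j}.$$

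The last term equals $\Psi_\delta(\lambda)-\Psi_0(\lambda)$, so it is at most $\min\Psi_\delta-\inf\Psi_0$. This tends to $0$ as $\delta\downarrow0$, because $\Psi_\delta$ decreases pointwise to $\Psi_0$. Choose $\delta$ so that it is at most $\tau$. ∎

**Proof of Lemma 3.2.** For $\mathbf v\in\mathbb R^d$, let $G(\mathbf v)=\Pr[g_i(\mathbf y)\le v_i\text{ for all }i]$. This function is nondecreasing in each coordinate. It is log-concave by Fact 2.1 and the convexity of the $g_i$.

The mean $\bar{\mathbf y}$ of $\mathcal D$ lies in its support, and $g_i(\bar{\mathbf y})\le x_i<1$ by Jensen's inequality. Since the $g_i$ are continuous, $G$ is positive near $\mathbf 1$. Hence $\ln G$ has a supergradient $\mathbf s$ at $\mathbf 1$, and $\mathbf s\ge0$ by monotonicity. That is,
$$G(\mathbf v)\le G(\mathbf 1)\,e^{\langle\mathbf s,\mathbf v-\mathbf 1\rangle}\qquad\text{for all }\mathbf v.\tag{2}$$

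Let $V_1,\dots,V_d$ be exponential variables with rates $r_i>s_i$, independent of each other and of $\mathbf y$. By Fubini's theorem and Jensen's inequality,
$$\mathbb E\,G(\mathbf V)=\mathbb E\,e^{-\sum_ir_ig_i(\mathbf y)}\ge e^{-\sum_ir_ix_i}.$$
On the other hand, (2) gives
$$\mathbb E\,G(\mathbf V)\le G(\mathbf 1)\prod_i\frac{r_i\,e^{-s_i}}{r_i-s_i}.$$
Together these yield
$$G(\mathbf 1)\ge\prod_i\Bigl(1-\frac{s_i}{r_i}\Bigr)e^{s_i-r_ix_i}.$$
If $s_i>0$, take $r_i=s_i/x_i$, which makes the $i$th factor $1-x_i$. If $s_i=0$, let $r_i\downarrow0$, so that the factor tends to $1$. ∎

## B DEFERRED PROOFS FROM SECTION 4

**Proof of Lemma 4.1.** We first tilt each conditioned Gaussian so that its mean is exactly $\mathbf c=\mathbf c_1$. Fix $j$, and let $\mathbf y$ have law $\gamma$ conditioned on $Q_j$.

For a unit vector $\mathbf u$, the variable $\xi=\langle\mathbf u,\mathbf y-\mathbf c_j\rangle$ has mean zero and density at most $1/(a\sqrt{2\pi})\le1/(2a)$. Hence
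$$\mathbb E|\xi|\ge\int_0^a(1-s/a)\,ds=a/2.$$
The weight $w=1+\frac\delta2(\operatorname{sgn}\xi-\mathbb E\operatorname{sgn}\xi)$ is nonnegative and has mean $1$. It satisfies $\mathbb E[w\xi]\ge\delta a/4$ and $\mathbb E[w\ln w]\le\operatorname{Var}w\le\delta^2/4$. By the Gibbs variational inequality, for $s\ge0$,
$$\ln\mathbb E\,e^{s\xi}\ge s\,\mathbb E[w\xi]-\mathbb E[w\ln w]\ge s\delta a/4-\delta^2/4 .$$

It follows that $\Lambda(\theta)=\ln\mathbb E\,e^{\langle\theta,\mathbf y-\mathbf c\rangle}$ satisfies
$$\Lambda(\theta)\ge\|\theta\|\bigl(\delta a/4-\|\mathbf c_j-\mathbf c\|\bigr)-\delta^2/4 .$$
So $\Lambda$ has a minimizer $\theta^*$, and $\Lambda(\theta^*)\ge-\delta^2/4$.

Let $\nu_j$ be the law of $\mathbf y$ reweighted by $e^{\langle\theta^*,\mathbf y-\mathbf c\rangle-\Lambda(\theta^*)}$. It is supported on $Q_j$. It has mean $\mathbf c$, because $\nabla\Lambda(\theta^*)=0$. Therefore
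$$\mathrm{KL}(\nu_j\|\gamma)=-\ln\gamma(Q_j)-\Lambda(\theta^*)\le-\ln\gamma(Q_j)+\delta^2/4 .\tag{3}$$

Translate the $\nu_j$ by $-\mathbf c$, apply Fact 2.3, and translate the resulting measure back by $\mathbf c$. Call the result $\omega$. Testing with linear functions shows that $\omega$ has mean $\mathbf c$. Testing with $\operatorname{dist}(\cdot,Q_j)$ shows that it is supported on $Q=\bigcap_jQ_j$, so $\mathrm{KL}(\omega\|\gamma)\ge-\ln\gamma(Q)$.

Translating a mean-zero measure by $\mathbf c$ adds exactly $\|\mathbf c\|^2/2$ to its entropy relative to $\gamma$. Thus
$$-\ln\gamma(Q)\le\mathrm{KL}(\omega\|\gamma)\le\sum_j\mathrm{KL}(\nu_j\|\gamma)-\frac{m-1}2\|\mathbf c\|^2 .$$
Combining this with (3) proves the lemma. ∎

**Proof of Lemma 4.2.** Let $E_i=K_{T\cup(B\setminus\{i\})}\setminus K_{T\cup B}$. This set is empty unless $i\in B$. For $i\in B$, it lies in $K_T\setminus K_i$ and in $K_{i'}$ for every other $i'\in B$. So the $E_i$ are disjoint, and $\gamma(E_i)\le q$.

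For any measurable $E$ and unit vector $\mathbf u$, Hölder's inequality gives $\int_E\langle\mathbf u,\mathbf y\rangle\,d\gamma\le3^{1/4}\gamma(E)^{3/4}$. Hence
$$\|F(B\setminus\{i\})-F(B)\|^2\le\gamma(E_i)^2+\sqrt3\,\gamma(E_i)^{3/2}\le3\sqrt q\,\gamma(E_i).$$
The vector $F(B\setminus\{i\})$ does not depend on whether $i\in B$. The Efron–Stein inequality, applied to each coordinate of $F$, now gives
$$\mathbb E\|F(B)-\mathbb EF(B)\|^2\le\mathbb E\sum_i\|F(B\setminus\{i\})-F(B)\|^2\le3\sqrt q.\qquad∎$$

## C DEFERRED PROOFS FROM SECTION 5

**Proof of Theorem 1.6.** Let $w_1,\dots,w_d,z$ be independent standard normals, let $\eta>0$, and let $\theta\in\{0,3\varepsilon\}$. In both constructions below, the two values of $\theta$ give Gaussians with the same nonsingular covariance, and with means at Mahalanobis distance $3\varepsilon$. A successful estimator distinguishes them. So the two laws of $N$ observations must be at total variation distance at least $1/3$.

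*Part 1.* Let $y_i=w_i$ for $i<d$, and let
$$y_d=\sum_{i<d}w_i+\eta(z+\theta).$$
Take $S_d=\mathbb R$, and for $i<d$ take $S_i=(-\infty,b]$ with $\Phi(b)=\alpha^{1/k}$. Assumption 1.1 holds. The law of the missingness pattern does not depend on $\theta$ or $\eta$, and a sample is complete with probability $a=\alpha^{(d-1)/k}$.

We compute the Hellinger affinity $\rho$ of the two laws of one observation, pattern by pattern. Given a complete sample, the affinity is $e^{-9\varepsilon^2/8}$.

Given any other pattern, the observation is equivalent to the seen $w_i$ together with $W+\eta(z+\theta)$, where $W$ is the sum of the hidden $w_i$. Conditionally on the pattern, $W$ has a density and is independent of $z$ and of the seen $w_i$. Translation is continuous in $L^1$, so the conditional affinity tends to $1$ as $\eta\to0$. Hence
$$\lim_{\eta\to0}(1-\rho)=a\bigl(1-e^{-9\varepsilon^2/8}\bigr)\le9a\varepsilon^2/8 .$$

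The squared total variation distance for $N$ observations is at most $1-\rho^{2N}\le2N(1-\rho)$. So $1/9\le9Na\varepsilon^2/4$, which gives $N\ge1/(21a\varepsilon^2)$.

*Part 2.* Let $\bar w=\frac1d\sum_iw_i$, take $S_i=(-\infty,0]$, and set
$$y_i=w_i-\bar w+\frac{1+\eta(z+\theta)}d .$$
At $\eta=0$, any $k$ coordinates converge in law to $\mathcal N(0,I_k)$ as $d\to\infty$. So they are seen together with probability tending to $2^{-k}$. Fix $d>k$ so large that this probability exceeds $\alpha$. Assumption 1.1 then holds for both values of $\theta$ and all small $\eta$.

Let $\eta\to0$. Since $\sum_iy_i=1+\eta(z+\theta)$, the probability of a complete sample tends to $0$.

Fix any other pattern, and a coordinate $i$ that it hides. Whether this pattern occurs, and what is then observed, are determined by $\mathbf y_{-i}$ and the bit $\mathbf 1[y_i\le0]$. The law of $\mathbf y_{-i}$ converges in total variation to a nonsingular Gaussian that does not depend on $\theta$. With probability tending to $1$, the bit equals $\mathbf 1[\sum_{j\ne i}y_j\ge1]$, which is a function of $\mathbf y_{-i}$.

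Summing over the finitely many patterns, the total variation distance between the two laws of one observation tends to $0$. For any fixed $N$, the same holds for $N$ observations, a contradiction. ∎
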